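# The Exact Compression Limit of Decentralized Gradient Descent with Predictive Coding

Claude

*Autonomous unpublished manuscript*

***Abstract*—Differential compression lets decentralized gradient descent (DGD) tolerate unbiased compressors of small relative variance. Zhang, Liu, Zhu and Bentley gave a sufficient bound on this variance and asked for the exact one. We find it, and then find the exact limit over all ways of predicting a node's next value from its own earlier broadcasts, including nonlinear and time-varying ones. We assume a symmetric mixing matrix, independent compression at different nodes, and smooth, lower-bounded, possibly nonconvex local objectives. The limit is given by a Kolmogorov–Szegő integral of the resolvent of the mixing matrix. Strictly below it, a linear predictor preserves the convergence bound of DGD up to a factor that tends to one with the step-size, and a corrected method converges exactly at rate $O(1/T)$. Strictly above it, one fixed family of compressors defeats every predictor on a quadratic problem: with high probability the error grows exponentially, over horizons up to exponential in the dimension. On $n$-node tori with uniform weights on neighborhoods of size $k\le\sqrt n$, the limit has order $k^{2/3}$, $k/\log k$ and $k$ in one, two and three or more spatial dimensions. Plain differential compression tolerates variance at most 3 on these networks.**

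## I. Introduction

Consider $n\ge2$ nodes of a connected network that jointly solve
$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$
where only node $i$ knows $f_i$. In decentralized gradient descent (DGD) [2], each node averages its neighbors' copies with weights $W_{ij}$ and takes a local gradient step. Throughout, $W$ is symmetric and stochastic, and for $i\ne j$ we have $W_{ij}>0$ exactly on the links. Its eigenvalues are $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n>-1$, and $\beta=\max\{|\lambda_2|,|\lambda_n|\}$.

Sending full copies is expensive. The DC-DGD algorithm of Zhang, Liu, Zhu and Bentley [1] sends a compressed difference from the previous copy. The compressor is unbiased and has variance at most $\omega$ times the squared norm of its input ($\omega=\eta^2$ in their notation). They obtain convergence when
$$\omega<\frac{1+\lambda_n}{1-\lambda_n},\tag{2}$$
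and they list a necessary and sufficient condition as their first open problem.

A larger question lies behind this one. The previous copy is only one possible prediction of the next, and a better prediction leaves less to compress. *With the best prediction, how much compression can a given network absorb without damping its consensus step?* We answer both questions.

- **The threshold of DC-DGD.** It equals $1/\rho(M)$, where $\rho$ is the spectral radius and $M_{ij}=\sum_{k\ge0}[(I-W)W^k]_{ij}^2$. The bound (2) is never tight and can be too small by a factor of order $n$. We obtain the corresponding criterion for every linear predictor and for unequal variances (Theorems 1 and 2).
- **The limit over all predictors.** We determine the region of variances $(\omega_1,\dots,\omega_n)$ that some predictor based on a node's own broadcasts can tolerate (Theorem 4). On a vertex-transitive weighted network, the largest common variance $\omega^*$ satisfies
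$$\log\Big(1+\frac1{\omega^*}\Big)=\frac1{2\pi}\int_{-\pi}^{\pi}\log\Big(\frac1n\sum_{l=1}^n\frac1{|1-\lambda_le^{\mathrm i\theta}|^2}\Big)d\theta.\tag{3}$$
- **Exact convergence.** Inside the same region, a bias correction gives rate $O(1/T)$ with a fixed step-size (Theorem 3).
- **Unbounded savings.** On tori and vertex-transitive expanders with uniform weights, $\omega^*$ grows polynomially with the degree, while the threshold of DC-DGD stays bounded. A one-parameter predictor attains $\omega^*$ up to a constant factor (Theorem 5).

These results assume that nodes compress independently. The convergence results need smooth lower-bounded objectives and a small enough step-size. We do not decide what happens exactly at a threshold.

Section II reviews related work. Section III treats linear predictors, and Section IV optimizes over all predictors. Section V evaluates the limits on specific networks, and Section VI concludes.

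## II. Related Works

### A. Unbiased Stochastic Compression

**Definition 1.** A random operator $C$ is an *$\omega$-compressor* if $\mathbb E\,C(u)=u$ and $\mathbb E\|C(u)-u\|^2\le\omega\|u\|^2$ for all $u\in\mathbb R^d$.

This is the state-dependent class of [1]. The *sparsifier* [3] keeps each coordinate with probability $1/(1+\omega)$ and multiplies it by $1+\omega$. It meets the variance bound with equality and sends $d/(1+\omega)$ coordinates on average. So $1+\omega$ can be read as a compression ratio.

### B. Compressed DGD-based Algorithms

Difference compression was analyzed under sufficient variance conditions in [1] and [4]. CHOCO-SGD [5], BEER [6] and differential error feedback [7] accept stronger compression by damping the consensus step. Recent accelerated compressed gossip [8] attains the optimal regret over worst-case networks in online convex learning, where compression still costs a multiplicative factor.

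Compression without loss of rate is known in some settings. Kovalev et al. [9] give a sufficient range of $\omega$ for a strongly convex primal-dual method. MARINA [10] tolerates $\omega=O(\sqrt n)$ with a central server. Predictive coding was applied to linear averaging by Yildiz and Scaglione [11], and the smoothing predictor used below is the shift update of DIANA [12]. We know of no earlier necessary and sufficient condition for nonconvex DGD, or of an exact optimization over predictors.

Our methods have sources in control theory. A spectral radius of squared impulse responses is the classical test for mean-square stability of linear systems with multiplicative noise [13], and Wang and Elia [14] applied such tests to consensus. Logarithmic integrals govern stabilization over a channel with limited signal-to-noise ratio [15]. The new steps here are the passage to nonconvex objectives, the optimization over coupled local predictors, and the converse for nonlinear predictors.

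## III. Differential Compression with a Predictor

### A. Algorithm

---

**Algorithm: Predictive Compression DGD (PC-DGD).**

**Initialization:** $x_{i,0}=0$ and $p_{i,1}=0$ for all $i$.

**Main loop:** For $t=1,2,\dots$, node $i$ computes
$$z_{i,t}=\sum_jW_{ij}x_{j,t-1}-\alpha\nabla f_i(x_{i,t-1}),\qquad u_{i,t}=z_{i,t}-p_{i,t}.$$
It broadcasts $C_i(u_{i,t})$ and sets $x_{i,t}=p_{i,t}+C_i(u_{i,t})$.

---

The *prediction* $p_{i,t}$ is a measurable function of $x_{i,1},\dots,x_{i,t-1}$, and this function may depend on $i$ and $t$. The neighbors of $i$ can therefore recover $p_{i,t}$ and $x_{i,t}$ from its broadcasts. DC-DGD is the case $p_{i,t}=x_{i,t-1}$.

Each $C_i$ is an $\omega_i$-compressor with $\omega_i>0$. It uses fresh randomness, independent across nodes and iterations. Put $\Omega=\operatorname{diag}(\omega_i)$ and $\epsilon_{i,t}=C_i(u_{i,t})-u_{i,t}$.

Let $X_t$ and $E_t$ be the matrices with rows $x_{i,t}$ and $\epsilon_{i,t}$, measured in the Frobenius norm. Let $F(X)=\sum_if_i(x_i)$. For every predictor,
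$$X_t=WX_{t-1}-\alpha\nabla F(X_{t-1})+E_t.\tag{4}$$
The predictor affects only the size of the noise.

We identify a sequence with its power series in the delay variable $\zeta$, and we write $\oint$ for the average over $|\zeta|=1$. Let $\Pi=\mathbf 1\mathbf 1^\top/n$ and
$$G(\zeta)=(I-\zeta W)^{-1},\qquad K(\zeta)=(1-\zeta)G(\zeta).$$
The function $K$ is analytic on the closed unit disk, with $K(0)=I$ and $K(1)=\Pi$.

A *linear predictor* is given by real series $b_i(\zeta)=1+\sum_{k\ge1}b_{i,k}\zeta^k$ with summable coefficients:
$$p_{i,t}=x_{i,t-1}-\sum_{k=1}^{t-1}b_{i,k}(x_{i,t-k}-x_{i,t-k-1}).$$
Equivalently, $u_i=b_i(1-\zeta)x_i-\epsilon_i$. Define the *gain matrix* $M(b)$ by
$$H_{ij}=b_iK_{ij}-\delta_{ij}=\sum_{k\ge1}H_{ij,k}\zeta^k,\qquad M_{ij}(b)=\sum_{k\ge1}H_{ij,k}^2=\oint|b_iK_{ij}|^2-\delta_{ij}.\tag{5}$$
For $j\ne i$ we have $H_{ij,1}=W_{ij}$. Hence $M_{ij}(b)\ge W_{ij}^2$ for $j\neq i$, and $M(b)$ is irreducible.

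DC-DGD has $b_i=1$. The *smoothing predictor* $p_{i,t+1}=p_{i,t}+\gamma C_i(u_{i,t})$, with $0<\gamma\le1$, has $b_i=1/(1-(1-\gamma)\zeta)$. With a common $\gamma$, node $i$ can update $\sum_jW_{ij}p_{j,t}$ directly. As in DC-DGD, it then stores no copies of its neighbors' states.

### B. Convergence Guarantees

**Assumption 1.** Each $f_i$ is bounded below and has an $L$-Lipschitz gradient.

Put $\Delta=F(0)-\inf F$ and $\bar x_t=\frac1n\sum_ix_{i,t}$. We use the Lyapunov function of [1],
$$\Psi(X)=\tfrac12\langle X,(I-W)X\rangle+\alpha F(X).$$
In this section, $c$ and $C$ denote positive constants that depend only on $W$, $\Omega$ and $b$. In particular, they do not depend on $d$.

**Theorem 1.** *Let Assumption 1 hold and let $\rho(\Omega M(b))<1$. If $\alpha L\le c$, then for all choices of the $\omega_i$-compressors,*
$$\sum_{t\ge1}\mathbb E\|E_t\|^2+\sum_{t\ge0}\mathbb E\|\nabla\Psi(X_t)\|^2\le C\alpha\Delta.\tag{6}$$
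*If also $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\Gamma^2$ for all $x$, then*
$$\Big(\frac1T\sum_{t<T}\mathbb E\|\nabla f(\bar x_t)\|^2\Big)^{1/2}\le(1+C\alpha L)\Big(\sqrt{\frac{\Delta}{n\alpha T}}+\frac{\alpha L\Gamma}{1-\beta}\Big).\tag{7}$$

The last bracket is the usual bound for uncompressed DGD. With $\alpha\propto T^{-1/3}$, the mean squared gradient is $O(T^{-2/3})$, and the leading constant in this bound does not depend on the compression.

For the converse we use the *test problem*
$$f_1(x)=\dots=f_n(x)=\tfrac\ell2\|x-x_*\|^2,\qquad x_*\ne0,\quad \ell>0,$$
and we write $X_*=\mathbf 1x_*^\top$.

**Theorem 2.** *Let $\rho(\Omega M(b))>1$, and run the test problem with $0<\alpha\ell\le c$.*

*(a) With sparsifiers, $\mathbb E\|X_t-X_*\|^2\ge c(\alpha\ell\|x_*\|)^2e^{ct}$ for every $d$ and every $t\ge1$.*

*(b) There are fixed $\omega_i$-compressors such that, for every $T\ge1$,*
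$$\Pr\Big[\max_{t\le T}\|X_t-X_*\|\ge c\,\alpha\ell\|x_*\|e^{cT}\Big]\ge1-(CT)^Ce^{-cd}.\tag{8}$$

The curvature $\ell$ can be any number in $(0,L]$. So above the threshold, no constant step-size works for all problems that satisfy Assumption 1.

**Corollary 1.** *For DC-DGD with a common variance $\omega$, Theorem 1 applies when $\omega<\omega_{\rm DC}$ and Theorem 2 applies when $\omega>\omega_{\rm DC}$. Here*
$$\omega_{\rm DC}=1/\rho(M),\qquad M_{ij}=\sum_{k\ge0}[(I-W)W^k]_{ij}^2.$$
*With $\bar w=\operatorname{tr}W/n$,*
$$\frac{n}{n-1}\cdot\frac{1+\lambda_n}{1-\lambda_n}\le\omega_{\rm DC}\le\Big(\frac1n\sum_l\frac{1-\lambda_l}{1+\lambda_l}\Big)^{-1}\le\frac{1+\bar w}{1-\bar w}.\tag{9}$$

The error floor in (7) can be removed without changing the messages or the variance condition. We use an integral correction of the kind behind EXTRA [16]. The *corrected method* subtracts row $i$ of $\kappa V_{t-1}$ from $z_{i,t}$, where $V_0=0$ and $V_t=V_{t-1}+(I-W)X_t$.

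**Theorem 3.** *Let Assumption 1 hold and let $\rho(\Omega M(b))<1$. There is $\kappa>0$, depending only on $W,\Omega,b$, such that for $\alpha L\le c$ the corrected method satisfies*
$$\sum_{t\ge0}\mathbb E\|\nabla f(\bar x_t)\|^2\le\frac{3\Delta}{n\alpha},\qquad\sum_{t\ge0}\mathbb E\|(I-\Pi)X_t\|^2\le C\alpha\Delta.$$

### C. Proofs

Let $\mathcal F_t$ be the history through iteration $t$. Put $a=\alpha L$ and $\|Z\|_T^2=\sum_{t=1}^T\mathbb E\|Z_t\|^2$. All such finite sums below are finite, because the gradients grow at most linearly. The noises $\epsilon_{j,t}$ are pairwise orthogonal in $L^2$.

*Proof of Theorem 1.* Let $N_t=WN_{t-1}+E_t$ with $N_0=0$, and set
$$Q_t=(I-\Pi)N_t,\qquad Y_t=X_t-Q_t,\qquad R_t=-(I-W)Y_{t-1}-\alpha\nabla F(X_{t-1}).$$
Then $R_t$ is $\mathcal F_{t-1}$-measurable. From (4),
$$Y_t-Y_{t-1}=R_t+\Pi E_t,\qquad(1-\zeta)X=KE+R.\tag{10}$$
Orthogonality gives $\|Q\|_T^2\le\|E\|_T^2/(1-\beta^2)$.

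*Step 1: bounding the noise by $R$.* By (10), $u_i=\sum_jH_{ij}\epsilon_j+b_ir_i$, where $r_i$ is row $i$ of $R$. Put $e_i=\|\epsilon_i\|_T^2$, and let $\|b_i\|_1$ be the sum of the absolute coefficients of $b_i$. For any $\delta>0$,
$$e_i\le\omega_i\|u_i\|_T^2\le(1+\delta)(\Omega Me)_i+(1+\delta^{-1})\omega_i\|b_i\|_1^2\|r_i\|_T^2.$$
Choose $\delta$ with $(1+\delta)\rho(\Omega M)<1$. Then $I-(1+\delta)\Omega M$ has an entrywise nonnegative inverse, so
$$\|E\|_T\le C\|R\|_T.\tag{11}$$

*Step 2: bounding $R$ by descent.* The only noise in $Y$ lies in the kernel of $I-W$. It is therefore charged at curvature $a$ and not at curvature of order one. Also,
$$\|\nabla\Psi(Y_{t-1})+R_t\|\le a\|Q_{t-1}\|.$$
Smoothness now gives
$$\mathbb E[\Psi(Y_t)\mid\mathcal F_{t-1}]\le\Psi(Y_{t-1})-\tfrac12\langle R_t,(I+W)R_t\rangle+a\|Q_{t-1}\|\|R_t\|+\tfrac a2\|R_t\|^2+\tfrac a2\mathbb E[\|E_t\|^2\mid\mathcal F_{t-1}].$$
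Sum over $t$, and use $\Psi(0)-\inf\Psi\le\alpha\Delta$ together with (11):
$$\tfrac12\sum_{t=1}^T\mathbb E\langle R_t,(I+W)R_t\rangle\le\alpha\Delta+Ca\|R\|_T^2.$$
The left side is at least $\frac{1+\lambda_n}2\|R\|_T^2$. It is also at least $\|\Pi R\|_T^2$. For small $a$, therefore,
$$\|R\|_T^2\le C\alpha\Delta,\qquad\|\Pi R\|_T^2\le(1+Ca)\alpha\Delta.\tag{12}$$
Since $\nabla\Psi(X_{t-1})=-R_t+(I-W)Q_{t-1}$, this proves (6).

*Step 3: the gradient of $f$.* Write $X^\perp=(I-\Pi)X$. Then
$$X_t^\perp=Q_t-\alpha\sum_{k=0}^{t-1}W^k(I-\Pi)\nabla F(X_{t-1-k}),\qquad\|(I-\Pi)\nabla F(X)\|\le\sqrt n\,\Gamma+L\|X^\perp\|.$$
It follows that
$$\|X^\perp\|_T\le C\sqrt{\alpha\Delta}+\frac{\alpha}{1-\beta}\big(\sqrt{nT}\,\Gamma+L\|X^\perp\|_T\big).$$
For small $a$, the last term can be absorbed at the cost of a factor $1+Ca$. Finally,
$$\sqrt n\|\nabla f(\bar x_{t-1})\|\le\alpha^{-1}\|\Pi R_t\|+L\|X_{t-1}^\perp\|.$$
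Combining these bounds with (12) and $L\sqrt{\alpha\Delta}=a\sqrt{\Delta/\alpha}$ gives (7). ∎

On the test problem, (4) becomes
$$X_t-X_*=A(X_{t-1}-X_*)+E_t,\qquad A=W-\alpha\ell I,\qquad u_{i,1}=\alpha\ell x_*.$$
We take $\alpha\ell\le1+\lambda_n$, so that $A$ has operator norm at most 1. The next lemma holds for arbitrary predictors and will be used again in Section IV.

**Lemma 1.** *Fix $m\ge1$, $\vartheta>1$ and $s\in[1,\infty)^n$. Let $D_1,\dots,D_n$ be nondecreasing, positively homogeneous functions of a positive array $\sigma=(\sigma_{j,k})_{j\le n,\,k\le m}$. Assume the following on the test problem.*

*(i) $\omega_iD_i(\sigma)\ge\vartheta^2s_i$ when $\sigma_{j,k}=s_j$ for all $j,k$.*

*(ii) Let $t>m$ and let $\sigma$ be deterministic. If the noises $\epsilon_{j,t-k}$, $1\le k\le m$, are replaced by fresh independent $N(0,\sigma_{j,k}I_d)$ vectors, then $u_{i,t}$ is conditionally Gaussian with covariance $D_i(\sigma)I_d$, given a suitable $\sigma$-field.*

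*Then (8) holds for compressors that depend only on $\Omega$, $\vartheta$ and $d$. The constants depend only on $W,\Omega,m,\vartheta,s$.*

*Proof.* Put $\tau=\sqrt\vartheta$. Let $C_i(u)=u+\sqrt v\,g$, where $g\sim N(0,I_d)$ and $v$ is the largest integer power of $\tau$ not exceeding $\omega_i\|u\|^2/d$. Take $v=0$ if $u=0$. This is an $\omega_i$-compressor. Denote the level and the Gaussian vector used by node $i$ at time $t$ by $v_{i,t}$ and $g_{i,t}$.

By Anderson's inequality [17], shifting a centered Gaussian cannot increase the mass of a centered ball. With the chi-square tail bound, this gives, for every $\mu$ and $D>0$,
$$\Pr\big[\|N(\mu,DI_d)\|^2<dD/\tau\big]\le e^{-c_1d},\qquad c_1=c_1(\tau)>0.\tag{13}$$

*The first $m$ iterations.* Put $v_0=(\alpha\ell\|x_*\|)^2/d$, so that $v_{i,1}\ge\omega_iv_0/\tau$. Let $j\neq i$ be a neighbor of $i$. Condition on $\mathcal F_{t-1}$ and on all $g_{l,t}$ with $l\ne j$. Then $p_{i,t+1}$ is fixed, and $u_{i,t+1}$ is Gaussian with covariance $W_{ij}^2v_{j,t}I_d$. By (13),
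$$v_{i,t+1}\ge\omega_iW_{ij}^2v_{j,t}/\tau^2$$
except with probability $e^{-c_1d}$. Hence, except with probability $nme^{-c_1d}$, we have $v_{i,t}\ge c_2v_0s_i$ for all $i$ and all $t\le m$, for a constant $c_2>0$.

*Later iterations.* The actual levels depend on the noise, so we take a union bound over their possible values. Put $U=c_2v_0\vartheta^{T/m-1}$. Let $\mathcal G$ be the set of powers of $\tau$ in $[c_2v_0,U]$, so that $|\mathcal G|\le CT$.

For $m<t\le T$ and $\sigma\in\mathcal G^{nm}$, keep the actual history through time $t-m-1$. Continue it with the noises $\sqrt{\sigma_{j,k}}\,g_{j,t-k}$, and call the resulting compressor input $u_{i,t}^\sigma$. By (ii) and (13), except with probability $nT(CT)^{nm}e^{-c_1d}$,
$$\|u_{i,t}^\sigma\|^2\ge dD_i(\sigma)/\tau\quad\text{for all }i,t,\sigma.$$
When $\sigma_{j,k}=v_{j,t-k}$ for all $j,k$, the vector $u_{i,t}^\sigma$ equals $u_{i,t}$.

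Assume that these events hold, and that all levels through time $T$ are at most $U$. Whenever the preceding $nm$ levels lie in $\mathcal G$, monotonicity, homogeneity and (i) give
$$v_{i,t}\ge\tau^{-2}\omega_iD_i\big((v_{j,t-k})_{j,k}\big)\ge\vartheta s_i\min_{j,k}\frac{v_{j,t-k}}{s_j}.$$
By induction, $v_{i,t}\ge c_2v_0s_i\vartheta^{\lfloor(t-1)/m\rfloor}$, and so $v_{i,T}\ge U$. Thus, in either case, some level reaches $U$ by time $T$.

Except with probability $nTe^{-c_1d}$, all $\|g_{i,t}\|^2$ with $t\le T$ are at least $d/\tau$. Then $\|E_t\|^2\ge dU/\tau$ for some $t\le T$. Since $\|E_t\|\le\|X_t-X_*\|+\|X_{t-1}-X_*\|$, (8) follows. ∎

*Proof of Theorem 2.* Let $H^A$ be defined as in (5), with $A$ in place of $W$. On the test problem,
$$u_{i,t}=\text{(a deterministic vector)}+\sum_j\sum_{k\ge1}H^A_{ij,k}\epsilon_{j,t-k}.$$
Put $D_i(\sigma)=\sum_j\sum_{k\le m}(H^A_{ij,k})^2\sigma_{j,k}$. Let $s\geq\mathbf 1$ be a Perron vector of $\Omega M(b)$, and choose $\vartheta>1$ with $\vartheta^2<\rho(\Omega M(b))$.

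For $A=W$ and large $m$, condition (i) of Lemma 1 holds strictly. It involves finitely many coefficients, so it persists for small $\alpha\ell$. Condition (ii) holds given $\mathcal F_{t-m-1}$. This proves (b).

For sparsifiers, $e_{i,t}:=\mathbb E\|\epsilon_{i,t}\|^2$ equals $\omega_i\mathbb E\|u_{i,t}\|^2$. Thus $e_{i,1}=\omega_i(\alpha\ell\|x_*\|)^2$. Orthogonality gives $e_{i,t+1}\ge\omega_iW_{ij}^2e_{j,t}$ for $j\ne i$, and
$$e_{i,t}\ge\omega_iD_i\big((e_{j,t-k})_{j,k}\big)\qquad(t>m).$$
By induction, $e_{i,t}\ge c(\alpha\ell\|x_*\|)^2s_i\vartheta^{2\lfloor(t-1)/m\rfloor}$. Since $\mathbb E\|X_t-X_*\|^2\ge\sum_ie_{i,t}$, part (a) follows. ∎

*Proof of Corollary 1.* For $b=1$ we have $H=-\zeta(I-W)G$, which gives the formula for $M$. This matrix is symmetric, and its $i$-th row sum is $[(I-W)(I+W)^{-1}]_{ii}$. So $\rho(M)$ lies between the mean row sum and the largest row sum. The eigenvalue $1$ has weight $1/n$ in each diagonal entry and contributes zero. Hence the largest row sum is at most $(1-\frac1n)\frac{1-\lambda_n}{1+\lambda_n}$. The last inequality in (9) is Jensen's. ∎

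*Proof of Theorem 3.* Put $P_t=\nabla F(X_{t-1})$ for $t\ge1$. The corrected recursion is $X=G^\kappa(E-\alpha P)$. On the consensus direction, $G^\kappa=1/(1-\zeta)$. On an eigenvector with eigenvalue $\lambda<1$, it acts as
$$\frac{1-\zeta}{(1-\zeta)(1-\lambda\zeta)+\kappa(1-\lambda)\zeta}=\frac{1-\zeta}{(1-\mu_1\zeta)(1-\mu_2\zeta)}.$$
For small $\kappa>0$, the numbers $\mu_1,\mu_2$ lie in $(-1,1)$. As $\kappa\downarrow0$, they satisfy $\mu_1\uparrow1$ and $\mu_2\to\lambda$.

On the unit circle, $|1-\zeta|/|1-\mu_1\zeta|\le2/(1+\mu_1)$. So $K^\kappa=(1-\zeta)G^\kappa$ converges boundedly to $K$ almost everywhere, and the corresponding gain matrices $M^\kappa$ converge to $M$. Fix $\kappa$ with $\rho(\Omega M^\kappa)<1$.

Now $(1-\zeta)X=K^\kappa E+R$ with $R=-\alpha K^\kappa P$. Step 1 above applies unchanged and gives $\|E\|_T\le C\|R\|_T$. Hence
$$\|(1-\zeta)P\|_T\le\|\nabla F(0)\|+L\|(1-\zeta)X\|_T\le\|\nabla F(0)\|+CL\|R\|_T.$$
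Off the consensus direction, $G^\kappa$ is $1-\zeta$ times a series with summable coefficients. Also $\Pi R=-\alpha\Pi P$. Therefore
$$\|R\|_T\le\alpha\|\Pi P\|_T+C\alpha\|(1-\zeta)P\|_T,\qquad\|X^\perp\|_T\le C\|E\|_T+C\alpha\|(1-\zeta)P\|_T.$$
For small $a$, these inequalities give
$$\|E\|_T^2+\|X^\perp\|_T^2\le C\alpha^2Z,\qquad Z=\|\Pi P\|_T^2+\|\nabla F(0)\|^2.$$

The average copy obeys $\Pi X_t=\Pi X_{t-1}-\alpha\Pi P_t+\Pi E_t$. Apply the descent lemma to $f(\bar x_t)$, use $2\langle x,y\rangle=\|x\|^2+\|y\|^2-\|x-y\|^2$, and sum:
$$n\sum_{t<T}\mathbb E\|\nabla f(\bar x_t)\|^2+(1-a)\|\Pi P\|_T^2\le\frac{2\Delta}\alpha+L^2\|X^\perp\|_T^2+\frac L\alpha\|E\|_T^2\le\frac{2\Delta}\alpha+CaZ.$$
Assumption 1 gives $\|\nabla F(0)\|^2\le2L\Delta$. For small $a$, we conclude that
$$n\sum_{t<T}\mathbb E\|\nabla f(\bar x_t)\|^2+\tfrac12\|\Pi P\|_T^2\le3\Delta/\alpha.$$
Both claims follow. ∎

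## IV. The Limit over All Predictors

For $s\in(0,\infty)^n$, define
$$J_i(s)=\exp\oint\log\sum_j|G_{ij}|^2s_j,\qquad\Phi_i(s)=\omega_i\big(J_i(s)-s_i\big).\tag{14}$$
To interpret this, suppose each node $j$ injects white noise of variance $s_j$. Then $J_i(s)-s_i$ is the error in predicting $z_{i,t}$ from the past broadcasts of node $i$. So $\Phi_i(s)$ is the noise that node $i$ may inject in turn.

**Theorem 4.** *There is a unique $\varrho>0$ such that $\Phi(s)=\varrho s$ for some $s\in(0,\infty)^n$.*

*(a) If $\varrho<1$, some linear predictor with finite memory has $\rho(\Omega M(b))<1$. Theorems 1 and 3 apply to it.*

*(b) If $\varrho>1$, there are fixed $\omega_i$-compressors and constants $c,C$, depending only on $W$ and $\Omega$, with the following property. For every choice of measurable predictors, (8) holds on the test problem whenever $0<\alpha\ell\le c$.*

*(c) We have $\varrho<1$ if and only if some $s\in(0,\infty)^n$ satisfies*
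$$\log\Big(1+\frac1{\omega_i}\Big)>\oint\log\sum_j|G_{ij}|^2\frac{s_j}{s_i}\qquad\text{for all }i.\tag{15}$$
*This region is convex in the variables $\log(1+1/\omega_i)$.*

For a common variance $\omega$, the eigenvalue $\varrho$ is proportional to $\omega$. We write $\omega^*$ for the variance at which it equals one.

We use two published results.

- *Szegő's theorem* [18]. If $w$ is continuous and positive on the unit circle, then the infimum of $\oint|b|^2w$ over polynomials with $b(0)=1$ is $\exp\oint\log w$. Real coefficients suffice when $w(\bar\zeta)=w(\zeta)$.
- *The nonlinear Perron–Frobenius theorem* [19]. Let $\Phi$ be a monotone, positively homogeneous self-map of $(0,\infty)^n$. Draw an arc $i\to j$ when $\Phi_i(s)\to\infty$ as $s_j\to\infty$ with the other entries fixed. If this graph is strongly connected, then $\Phi$ has a positive eigenvector.

*Proof of Theorem 4.* The weight $\sum_j|K_{ij}|^2s_j$ is continuous and positive on the circle, and $\oint\log|1-\zeta|=0$. By Szegő's theorem and (5),
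$$\Phi_i(s)=\inf_{b_i}\,(\Omega M(b)s)_i,\tag{16}$$
where the infimum is over real polynomials with $b_i(0)=1$. Thus $\Phi$ is monotone and homogeneous, and $\Phi_i(s)\ge\omega_iW_{ij}^2s_j$ for $j\ne i$. The network is connected, so a positive eigenvector $s$ exists. Call its eigenvalue $\varrho$.

Given another positive vector $s'$, rescale $s$ so that $s\le s'$ with equality at some index $i$. Then $\varrho s_i'=\Phi_i(s)\le\Phi_i(s')$. This proves that the eigenvalue is unique. It also shows that $\varrho<1$ exactly when $\Phi(s')<s'$ entrywise for some $s'$, which is (15). The right side of (15) is convex in $(\log s_j)_j$. This proves (c).

For (a), row $i$ of $M(b)$ depends only on $b_i$. By (16), we can choose the polynomials so that $\Omega M(b)s<s$ entrywise. Then $\rho(\Omega M(b))<1$.

For (b), normalize $s\ge\mathbf 1$. Put $G^A=(I-\zeta A)^{-1}$, and let $[\,\cdot\,]_k$ denote the coefficient of $\zeta^k$. Define
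$$D_i(\sigma)=\min_{q(0)=1}\ \sum_j\sum_{k=1}^m[qG^A_{ij}]_k^2\,\sigma_{j,k},\tag{17}$$
where $q$ ranges over real polynomials of degree at most $m$. This function is monotone and homogeneous.

Consider the Gaussian experiment of Lemma 1(ii). Up to an $\mathcal F_{t-m-1}$-measurable vector,
$$z_{i,t}+\sum_{k=1}^mq_kx_{i,t-k}=\sum_j\sum_{k=1}^m[qG^A_{ij}]_k\,\epsilon_{j,t-k}.$$
So, given $\mathcal F_{t-m-1}$ and $x_{i,t-m},\dots,x_{i,t-1}$, the vector $z_{i,t}$ is Gaussian with covariance $D_i(\sigma)I_d$. Every prediction $p_{i,t}$ is fixed under this conditioning. Hence (ii) holds for all predictors.

To verify (i), let $D_i^{(m)}$ be the value of (17) for $A=W$ and $\sigma_{j,k}=s_j$. We claim that
$$\liminf_{m\to\infty}D_i^{(m)}+s_i\ge J_i(s).\tag{18}$$
We may assume that the left side is finite. Let $q^{(m)}$ be a minimizer. Let $h^{(m)}$ be row $i$ of $q^{(m)}G$, truncated at degree $m$. Then
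$$D_i^{(m)}+s_i=\sum_js_j\oint|h_j^{(m)}|^2,\qquad h^{(m)}(I-\zeta W)\equiv q^{(m)}\mathbf e_i^\top\pmod{\zeta^{m+1}}.$$
Along a subsequence attaining the lower limit, we may assume that all coefficients converge. The limit $h$ has entries in the Hardy space $H^2$. It satisfies $h(I-\zeta W)=q\,\mathbf e_i^\top$ for some $q\in H^2$ with $q(0)=1$. So $h_j=qG_{ij}$ almost everywhere on the circle.

Fatou's lemma, Jensen's inequality and $\oint\log|q|\ge\log|q(0)|=0$ now give
$$\liminf_m D_i^{(m)}+s_i\ge\oint|q|^2\sum_j|G_{ij}|^2s_j\ge J_i(s).$$
This proves (18).

Choose $\vartheta>1$ with $\vartheta^2<\varrho$. By (18), for some $m$ we have $\omega_iD_i^{(m)}>\vartheta^2s_i$ for all $i$. The conditioning variables have a nonsingular covariance matrix, so (17) is continuous in $A$. Thus (i) holds for small $\alpha\ell$, and Lemma 1 proves (b). ∎

Call $W$ *walk-regular* if each power $W^k$ has a constant diagonal. This includes all vertex-transitive weighted networks. Write $\langle\phi(\lambda)\rangle=\frac1n\sum_l\phi(\lambda_l)$.

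**Corollary 2.** *For walk-regular $W$, formula (3) holds. The thresholds of DC-DGD and of the smoothing predictor satisfy*
$$\frac1{\omega_{\rm DC}}=\Big\langle\frac{1-\lambda}{1+\lambda}\Big\rangle,\qquad1+\frac1{\omega_\gamma}=\Big\langle\frac{2}{(2-\gamma)(1+\lambda)(1-(1-\gamma)\lambda)}\Big\rangle.\tag{19}$$

*Proof.* We have $\sum_j|G_{ij}|^2=(GG^*)_{ii}=\langle|1-\lambda\zeta|^{-2}\rangle$, which does not depend on $i$. So $\mathbf 1$ is an eigenvector of $\Phi$, and of $M(b)$ whenever all $b_i$ coincide. This gives (3). For (19), apply
$$\oint\Big|\frac{1-\zeta}{(1-\mu\zeta)(1-\lambda\zeta)}\Big|^2=\frac2{(1+\mu)(1+\lambda)(1-\mu\lambda)}$$
with $\mu=1-\gamma$. DC-DGD is the case $\gamma=1$. ∎

On such networks, linear error feedback cannot raise the limit either.

**Proposition 1.** *Let $W$ be walk-regular and let all variances equal $\omega>\omega^*$. Suppose node $i$ uses any linear predictor and adds $\sum_{k\ge1}\phi_{i,k}\epsilon_{i,t-k}$ to $z_{i,t}$, with any summable real coefficients. Then the conclusion of Theorem 2(a) holds, with constants that may depend on these coefficients.*

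*Proof.* Put $\phi_i=1+\sum_k\phi_{i,k}\zeta^k$. The proof of Theorem 2(a) applies with $H_{ij}=b_iK_{ij}\phi_j-\delta_{ij}$. It suffices to show that the resulting gain matrix has Perron root $\rho\ge1/\omega^*$.

Let $s$ be its Perron vector. The function $w=\sum_j|K_{ij}|^2$ does not depend on $i$, and the matrix $\pi_{ij}=|K_{ij}|^2/w$ is doubly stochastic at every $\zeta$. Two applications of Jensen's inequality give
$$\log\big((1+\rho)s_i\big)\ge\oint\Big(\log|b_i|^2+\log w+\sum_j\pi_{ij}\log(|\phi_j|^2s_j)\Big).$$
Sum over $i$. The terms $\log s_i$ cancel, and $\oint\log|b_i|$ and $\oint\log|\phi_i|$ are nonnegative. Hence $\log(1+\rho)\ge\oint\log w=\log(1+1/\omega^*)$. ∎

## V. The Limits on Specific Networks

We now evaluate the formulas analytically.

### A. The Order of the Limit

Say that $W$ has *uniform weights of size $k$* if each row has exactly $k$ nonzero entries, including the diagonal one, all equal to $1/k$. By (9), such a network has $\omega_{\rm DC}\le(k+1)/(k-1)\le3$.

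**Theorem 5.** *Let $W$ be walk-regular, with uniform weights of size $k$ and $\lambda_n\ge-1/2$. Then, up to absolute constant factors,*
$$\frac1{\omega^*}\asymp\min_{0<\gamma\le1}\frac1{\omega_\gamma}\asymp\min_{0<\gamma\le1}\{\gamma+\Lambda(\gamma)\},\qquad\Lambda(\gamma)=\Big\langle\frac{\lambda^2}{1-\lambda+\gamma}\Big\rangle.$$

*Proof.* For the upper bound, put $\mu=1-\gamma$. For $\lambda\in[-1/2,1]$ we have $1-\mu\lambda\ge\frac25(1-\lambda+\gamma)$. Therefore
$$\frac1{(1+\lambda)(1-\mu\lambda)}=1+\frac{\mu\lambda^2-\gamma\lambda}{(1+\lambda)(1-\mu\lambda)}\le1+\gamma+\frac{5\lambda^2}{1-\lambda+\gamma}.$$
Since $2/(2-\gamma)\le1+\gamma$, (19) gives $1/\omega^*\le1/\omega_\gamma\le3\gamma+10\Lambda(\gamma)$.

For the lower bound, first let $k<18$. By (16), $1/\omega^*\ge(k-1)/k^2$. This suffices because $1+\Lambda(1)\le2$.

Now let $k\ge18$, and put
$$g=\Big\langle\frac1{1-\lambda\zeta}\Big\rangle,\qquad h=\Big\langle\frac{\lambda^2}{|1-\lambda\zeta|^2}\Big\rangle.$$
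The rational function $g$ has positive real part in the open unit disk, and $g(0)=1$. So $\oint\log|g|=0$. On the circle, $\langle|1-\lambda\zeta|^{-2}\rangle=|g|^2+h-|g-1|^2$.

We have $\langle\lambda\rangle=\langle\lambda^2\rangle=1/k$, and hence $h\ge1/(4k)$. Cauchy–Schwarz gives
$$|g-1|\le\frac1k+\sqrt{h/k}\le3\sqrt{h/k}.$$
Thus $|g-1|^2\le h/2$ and $|g|^2\le2+h$. By (3),
$$\frac1{\omega^*}\ge\oint\log\Big(1+\frac{h}{2(2+h)}\Big)\ge c\oint\min(h,1).$$

For $0<\theta\le\pi$, we have $h(e^{\mathrm i\theta})\ge\tilde h(\theta):=\langle\lambda^2/(1-\lambda+\theta)^2\rangle$. The function $\tilde h$ decreases from $+\infty$, and $\tilde h(1)\le1$. Choose $\gamma\in(0,1]$ with $\tilde h(\gamma)=1$. Then
$$\int_0^\pi\min(\tilde h,1)\,d\theta=\gamma+\Lambda(\gamma)-\Lambda(\pi)\ge\tfrac25\big(\gamma+\Lambda(\gamma)\big).$$
The last step uses $(1-\lambda+\gamma)/(1-\lambda+\pi)\le3/5$. ∎

### B. Examples

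*Tori.* On $\mathbb Z_N^q$, join nodes at sup-distance at most $r$, where $3\le2r+1\le N$. Use uniform weights, so that $k=(2r+1)^q$.

The eigenvalues are products of normalized Dirichlet kernels, indexed by $\xi\in(2\pi/N)\mathbb Z^q\cap(-\pi,\pi]^q$. They satisfy $\lambda_\xi\ge-1/2$ and $1-\lambda_\xi\asymp\min(1,r^2|\xi|^2)$, with constants depending on $q$. Eigenvalues bounded away from $1$ contribute $O(1/k)$ to $\Lambda$, and $\Lambda\ge2/(5k)$ always. Comparing the remaining sum with an integral gives
$$\Lambda(\gamma)\asymp\frac1{n\gamma}+\frac1k\int_{y\in\mathbb R^q,\,|y|\le1}\frac{dy}{|y|^2+\gamma}.$$
The integral has order $\gamma^{-1/2}$ for $q=1$, order $\log(2/\gamma)$ for $q=2$, and order $1$ for $q\ge3$.

*Expanders.* Under the hypotheses of Theorem 5, if $\lambda_2$ is bounded away from $1$, then $\Lambda(\gamma)\asymp1/k+1/(n\gamma)$.

*The complete graph.* For $W=\Pi$, (3) can be integrated exactly:
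$$\omega^*=\frac{2n}{\sqrt{4n-3}-1},\qquad\omega_{\rm DC}=\frac n{n-1}.$$

Minimizing over $\gamma$ in the first two cases gives the following table.

| Network | DC-DGD | Order of $\omega^*$ |
|---|---|---|
| Ring ($q=1$) | $\le3$ | $\min\{k^{2/3},\sqrt n\}$ |
| Planar torus ($q=2$) | $\le3$ | $\min\{k/\log k,\sqrt n\}$ |
| Torus with $q\ge3$, or expander as above | $\le3$ | $\min\{k,\sqrt n\}$ |
| Complete graph | $n/(n-1)$ | $\sqrt n$ |

With sparsifiers, the last column is also the order of the factor by which prediction reduces the number of coordinates sent per iteration. The leading term of (7) is unchanged.

*The gap in (2).* On the complete bipartite graph with equal sides and uniform weights, (2) allows only $\omega<2/n$. In contrast, (19) gives $1/\omega_{\rm DC}=\frac{n-2}{n+4}+\frac12$, so $\omega_{\rm DC}>2/3$.

## VI. Conclusion

We determined the compression threshold of DC-DGD, and the limit over all predictors that use a node's own broadcasts. The first is a Perron root. The second is a nonlinear Perron root built from prediction errors. On dense networks, changing the prediction alone gives unbounded savings.

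The results have four limitations.

1. The admissible step-size and the lower-order constants depend on the network and on the distance to the threshold. The critical case is open.
2. The converse for nonlinear predictors covers horizons up to $e^{cd}$. We do not prove almost sure divergence in a fixed dimension.
3. Predictors that use other nodes' messages, and compressors that are correlated across nodes, lie outside the model and may do better.
4. The limit concerns the DGD recursion (4) and worst-case $\omega$-compressors. It is not a bit lower bound for arbitrary algorithms.
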